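\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\ths}{\theta^\star}

\title{An Extreme-Value Approach for\\ Stability and Convergence of the Bayesian EM Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Romero, Das, Chen and Pequito asserts that a strict local maximizer of the posterior is asymptotically stable for the maximum a posteriori expectation-maximization (MAP-EM) algorithm, provided that it is an isolated fixed point. Their proof combines a continuity lemma for the EM map, an identifiability assumption and Lyapunov's theorem. This paper replaces all three by maximizing the posterior over two compact sets, one for stability and one for convergence. The original statement needs one correction: we show by example that it can fail, together with the continuity lemma, on a noncompact parameter space. Its conclusion holds if and only if the EM map sends some neighborhood of the point into a compact set, so our proof covers every case in which the theorem is true. The accompanying global convergence theorem follows with no added hypothesis.
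\end{abstract}

\section{Introduction}
The starting point of this work is \citet{Romero2020}, who extended the analysis of \citet{Romero2019} to the Bayesian form of the expectation-maximization (EM) algorithm of \citet{Dempster1977}. They regard EM as a discrete-time dynamical system. Their main result, the Local Convergence theorem, gives conditions for asymptotic stability of a local maximizer of the posterior, and their global and quantitative results are built on it.

The existing routes to such results pass through a general theorem on iterated maps. \citet{Romero2020} argue that the EM map is continuous, deduce strict ascent from identifiability, and invoke Lyapunov's theorem, whose proof has a stability part and an attraction part \citep[Theorem~1.2]{Bof2018}. The classical theory \citep{Wu1983,Vaida2005} descends from the convergence theorem of \citet{Zangwill1969}. In the account of \citet[Section~2.1]{Lange2021}, it uses compact level sets, continuity of the map and connectedness of the limit set. Two more direct arguments are the closest to ours. \citet[Theorem~1]{Razaviyayn2013} pass to the limit in the inequality defining the update, and so identify the cluster points of a trajectory without continuity of the map; their theorem does not address stability. \citet{Jacobson2007} confine the iterates near a local optimum under a connectedness hypothesis on the surrogate function, which is not assumed here.

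In this paper, we prove asymptotic stability from the definitions by two uses of the extreme value theorem. First, we maximize the posterior over the points from which an ascent step could leave a small ball. A trajectory that starts in the ball above this level never leaves. Second, we maximize the posterior over the closure of the trajectory, and find that the maximizer is a fixed point. The first step merges Lyapunov's level sets with the compactness argument behind the maximum theorem of \citet{Berge1963}. The second is the limiting argument of \citet{Razaviyayn2013}, with a maximizer in place of a subsequence. The proof needs no stability theorem, no continuity of the EM map, no strict ascent and no identifiability.

Our statement differs from that of \citet{Romero2020} in one more respect. Their local theorem is false as printed (Proposition~\ref{prop:example}). The proof of their continuity lemma uses the limit of a sequence of M-step maximizers without showing that it exists, and such a sequence can leave every compact set. We therefore make explicit a local boundedness condition, which their lemma would have implied. We prove that it is necessary as well as sufficient, so it excludes no valid instance of their theorem.

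\section{Background: MAP-EM Algorithm}
Let the parameter $\theta$ range over a locally compact set $\Theta\subseteq\mathbb{R}^p$, for instance any open or closed set. Neighborhoods are taken relative to $\Theta$. We write $x$ for the complete data, $y$ for the fixed observed data, and
\[
L(\theta)\triangleq\log p(\theta|y)
\]
for the log-posterior. Given an estimate $\hth$, MAP-EM (henceforth EM) selects as its next estimate a global maximizer of $\theta\mapsto\mathbb{E}_{x\sim p(x|y,\hth)}[\log p(\theta|x)]$.

\subsection{The Kullback--Leibler Form of the Update}
We recall the proximal form of this update \citep{Chretien2000}. Throughout, assumptions are numbered as in \citet{Romero2020}.

\begin{assumption}\label{ass:markov}
$\theta\to x\to y$ is a Markov chain.
\end{assumption}

Under this assumption, Bayes' rule gives $p(\theta|x)=p(\theta|x,y)=p(\theta|y)\,p(x|y,\theta)/p(x|y)$. Taking logarithms and expectations, and discarding terms free of $\theta$, we see that EM maximizes
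\begin{equation}\label{eq:Q}
Q(\theta,\hth)\triangleq L(\theta)-d(\theta,\hth),\qquad
d(\theta,\hth)\triangleq\mathbb{E}_{x\sim p(x|y,\hth)}\left[\log\frac{p(x|y,\hth)}{p(x|y,\theta)}\right].
\end{equation}
Like \citet{Romero2020}, we take \eqref{eq:Q} as the definition of the $Q$-function. The Kullback--Leibler divergence $d$ vanishes when $\theta=\hth$, and it is nonnegative by Jensen's inequality.

\section{The Dynamical Systems Setting}
Two further assumptions are needed, the first of which makes the update single-valued.

\begin{assumption}\label{ass:unique}
For every $\hth\in\Theta$, the maximum of $Q(\cdot,\hth)$ over $\Theta$ is attained at exactly one point.
\end{assumption}

\begin{assumption}\label{ass:continuous}
$Q$ is continuous on $\Theta\times\Theta$.
\end{assumption}

EM is then the dynamical system
\begin{equation}\label{eq:system}
\hth_{k+1}=F(\hth_k)\quad(k\geq 0),\qquad F(\hth)\triangleq\argmax_{\theta\in\Theta}Q(\theta,\hth).
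\end{equation}
The function $L(\theta)=Q(\theta,\theta)$ is continuous. By the definition of $F$ and $d\geq0$,
\begin{equation}\label{eq:key}
Q(\theta,\hth)\leq Q(F(\hth),\hth)\leq L(F(\hth))\qquad\text{for all }\theta,\hth\in\Theta.
\end{equation}
The choice $\theta=\hth$ gives the familiar ascent property
\begin{equation}\label{eq:ascent}
L(\hth)\leq Q(F(\hth),\hth)\leq L(F(\hth)).
\end{equation}

\subsection{Equilibria and Lyapunov Stability}
An \emph{equilibrium} of \eqref{eq:system} is a fixed point $\ths$ of $F$. It is \emph{isolated} if some neighborhood of it contains no other fixed point. It is \emph{stable} if, for each neighborhood $B$ of $\ths$, all trajectories starting close enough to $\ths$ remain in $B$. A stable equilibrium is \emph{asymptotically stable} if all trajectories starting close enough converge to it, and \emph{globally} so if all trajectories do.

We call $F$ \emph{locally bounded at} $\ths$ if it maps some neighborhood of $\ths$ into a compact subset of $\Theta$. When $\Theta$ is closed, this just means that $F$ is bounded near $\ths$.

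\section{Main Results: Convergence of EM}
The Local Convergence theorem of \citet{Romero2020} asserts that a strict local maximizer $\ths$ of the posterior which is an isolated fixed point is asymptotically stable. It is stated under Assumptions~\ref{ass:markov}--\ref{ass:continuous} and the following two.

\begin{assumption}\label{ass:posterior}
$L$ is continuous.
\end{assumption}

\begin{assumption}\label{ass:ident}
$d(\theta,\hth)>0$ whenever $\hth$ is near $\ths$ and $\theta\neq\hth$.
\end{assumption}

We have seen that Assumption~\ref{ass:posterior} is automatic. Assumption~\ref{ass:ident} will not be needed.

\subsection{Local and Global Convergence}

\begin{theorem}[Local convergence]\label{thm:local}
Suppose that Assumptions~\ref{ass:markov}--\ref{ass:continuous} hold, and that $\ths$ is both a strict local maximizer of the posterior and an isolated fixed point of $F$. Then $\ths$ is asymptotically stable if and only if $F$ is locally bounded at $\ths$.
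\end{theorem}

\begin{proof}
For all small $\varepsilon>0$, the ball $B=\{\theta\in\Theta:\|\theta-\ths\|\leq\varepsilon\}$ is compact, and $\ths$ is the only maximizer of $L$ on $B$ and the only fixed point in $B$. If $\ths$ is stable, then $F$ maps a neighborhood of $\ths$ into $B$, which proves necessity. Conversely, suppose that $F(B)\subseteq K$ for a compact set $K\subseteq\Theta$ and all small $\varepsilon$.

\smallskip
\emph{Step 1: stability.} The set
\[
E=\{\hth\in B:\ Q(\theta,\hth)\geq L(\hth)\text{ for some }\theta\in K\text{ with }\|\theta-\ths\|\geq\varepsilon\}
\]
is compact, being the projection of a closed subset of $K\times B$. It omits $\ths$, since $Q(\cdot,\ths)$ attains its maximum $L(\ths)$ only at $\ths$. Hence $c=\max_E L<L(\ths)$, where $\max\emptyset=-\infty$, and $U=\{\hth\in B:L(\hth)>c\}$ is a neighborhood of $\ths$. Let $\hth\in U$. By \eqref{eq:ascent} we have $L(F(\hth))>c$, and also $F(\hth)\in B$, since otherwise $\theta=F(\hth)$ would put $\hth$ in $E$. Thus $F(U)\subseteq U\subseteq B$. As $\varepsilon$ is arbitrarily small, $\ths$ is stable.

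\smallskip
\emph{Step 2: convergence.} Let $\hth_0\in U$, and let $\bar\theta\in B$ maximize $L$ over the compact closure of $\{\hth_k:k\geq0\}$. For every $\theta\in\Theta$ and every $k$, \eqref{eq:key} gives
\[
Q(\theta,\hth_k)\leq L(\hth_{k+1})\leq L(\bar\theta).
\]
By continuity, $Q(\theta,\bar\theta)\leq L(\bar\theta)=Q(\bar\theta,\bar\theta)$. So $\bar\theta$ is a fixed point, and therefore $\bar\theta=\ths$. The trajectory thus visits every neighborhood of $\ths$, and by stability it converges to $\ths$.
\end{proof}

The global theorem of \citet{Romero2020} needs no correction. We obtain it without their hypotheses of identifiability and strict local maximality.

\begin{theorem}[Global convergence]\label{thm:global}
Suppose that Assumptions~\ref{ass:markov}--\ref{ass:continuous} hold with $\Theta=\mathbb{R}^p$, that $L(\theta)\to-\infty$ as $\|\theta\|\to\infty$, and that $\ths$ is the only fixed point of $F$. Then $\ths$ is globally asymptotically stable.
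\end{theorem}

\begin{proof}
The sets $\{L\geq c\}$ are compact, and $F$ maps each into itself by \eqref{eq:ascent}. Hence $F$ is locally bounded, every trajectory has compact closure, and $L$ attains its maximum. Any global maximizer $\bar\theta$ is a fixed point, because $Q(\theta,\bar\theta)\leq L(\theta)\leq L(\bar\theta)=Q(\bar\theta,\bar\theta)$. So $\ths$ is the unique global maximizer, and it is stable by Theorem~\ref{thm:local}. Step~2 now applies to every trajectory, with $\mathbb{R}^p$ in place of $U$ and $B$.
\end{proof}

\subsection{Rates of Convergence}
Once stability is known, the three rate estimates of \citet{Romero2020} follow by their one-step calculations, which we include for completeness. Write $V(\hth)=L(\ths)-L(\hth)$ and $r(\hth)=\|\hth-\ths\|$. A function on $[0,\infty)$ is of \emph{class} $\mathcal{K}$ if it is continuous, strictly increasing and zero at zero.

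\begin{corollary}[Linear rates]\label{cor:rates}
In the setting of Theorem~\ref{thm:local}, let $F$ be locally bounded at $\ths$, and let $\rho,\mu\in(0,1)$. The following hold for trajectories starting close enough to $\ths$.
\begin{enumerate}
\item Let $\alpha_1,\alpha_2,\alpha_3$ be of class $\mathcal{K}$, with $\alpha_2(s)\leq\alpha_1(\rho s)+\alpha_3(s)$ for small $s$. If $\alpha_1(r(\hth))\leq V(\hth)\leq\alpha_2(r(\hth))$ and $d(F(\hth),\hth)\geq\alpha_3(r(\hth))$ near $\ths$, then $r(\hth_k)\leq\rho^k r(\hth_0)$.
\item If $d(F(\hth),\hth)\geq(1-\mu)V(\hth)$ near $\ths$, then $0\leq V(\hth_{k+1})\leq\mu V(\hth_k)$.
\item If $p(F(\hth)|y)\geq\mu\,p(\hth|y)+(1-\mu)p(\ths|y)$ near $\ths$, then $0\leq p(\ths|y)-p(\hth_k|y)\leq\mu^k\big(p(\ths|y)-p(\hth_0|y)\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By stability, the trajectory stays where the hypotheses hold and $V\geq0$. The first inequality in \eqref{eq:ascent} reads $V(\hth_{k+1})\leq V(\hth_k)-d(\hth_{k+1},\hth_k)$, which gives part~2. In part~1 it gives $\alpha_1(r(\hth_{k+1}))\leq(\alpha_2-\alpha_3)(r(\hth_k))\leq\alpha_1(\rho\,r(\hth_k))$, so $r(\hth_{k+1})\leq\rho\,r(\hth_k)$. For part~3, subtract both sides of the hypothesis from $p(\ths|y)$ and iterate.
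\end{proof}

\subsection{The Role of Local Boundedness}
Local boundedness follows from any of the usual hypotheses on EM. The proof of the next result is in Appendix~\ref{app:bounded}.

\begin{proposition}\label{prop:bounded}
In the setting of Theorem~\ref{thm:local}, $F$ is locally bounded at $\ths$ in each of the following cases:
\begin{enumerate}
\item $F$ is continuous at $\ths$;
\item $\{\theta\in\Theta:L(\theta)\geq c\}$ is compact for some $c<L(\ths)$;
\item $\Theta$ is convex and $Q(\cdot,\hth)$ is quasiconcave for every $\hth$.
\end{enumerate}
\end{proposition}

Case~1 contains the situation that the proof of \citet{Romero2020} relies on. Case~2 covers every compact $\Theta$. It also covers the Gaussian mixtures in their experiments, where the likelihood is bounded and the prior is Gaussian. However, local boundedness does not follow from their assumptions alone, as we prove in Appendix~\ref{app:example}.

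\begin{proposition}\label{prop:example}
There are models with proper priors, one with $\Theta=(-1,3)$ and one with $\Theta=\mathbb{R}^2$, in which Assumptions~\ref{ass:markov}--\ref{ass:ident} hold and $\ths$ is a strict local maximizer of the posterior and an isolated fixed point, yet $\ths$ is unstable and there are trajectories starting arbitrarily close to $\ths$ that converge elsewhere.
\end{proposition}

\section{Conclusion and Next Steps}
We derived the asymptotic stability of EM from inequality \eqref{eq:key} and two maximizations over compact sets. We also showed that local boundedness of the M-step is exactly the hypothesis missing from the original statement. The proofs of Theorems~\ref{thm:local} and~\ref{thm:global} use only that $Q$ is a continuous minorant of $L$, exact on the diagonal and uniquely maximized, so they apply to any minorization--maximization algorithm with these properties. A natural next step is to treat online variants of EM, in which the surrogate and the objective change from one iteration to the next.

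\appendix

\section{Proof of Proposition~\ref{prop:bounded}}\label{app:bounded}
Let $B$ be the compact ball of radius $\varepsilon$ from the proof of Theorem~\ref{thm:local}. In case~1, $F$ maps a neighborhood of $\ths$ into $B$. In case~2, $\{L\geq c\}$ is a compact neighborhood of $\ths$, and $F$ maps it into itself by \eqref{eq:ascent}.

Case~3 is the capture argument found in \citet{Jacobson2007}. Let $S=\{\theta\in B:\|\theta-\ths\|=\varepsilon\}$ and $c=\max_S L<L(\ths)$. Take $\hth\in B$ with $L(\hth)>c$. By quasiconcavity and \eqref{eq:ascent}, every $\theta$ on the segment from $\hth$ to $F(\hth)$ satisfies $L(\theta)\geq Q(\theta,\hth)\geq L(\hth)>c$. The segment therefore misses $S$, so $F(\hth)\in B$. \hfill$\square$

\section{A Counterexample: Proof of Proposition~\ref{prop:example}}\label{app:example}
The idea is to let the law of the missing data return towards its value at $\ths$ as $\theta$ leaves every compact set.

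\paragraph{On an interval.}
Let $\Theta=(-1,3)$, and consider the polygonal curve
\[
m(\theta)=(u(\theta),v(\theta))=
\begin{cases}
(0,\theta), & -1<\theta\leq0,\\
(\theta,\theta), & 0\leq\theta\leq1,\\
(1,2-\theta), & 1\leq\theta\leq2,\\
(3-\theta,0), & 2\leq\theta<3.
\end{cases}
\]
It is continuous and injective. Its image lies in $[0,1]\times[-1,1]$ and contains $[0,1]\times\{0\}$.

Give $\theta$ the uniform prior. Let $x=(y,z)$, where $y\in\{0,1\}$ and $z\in\mathbb{R}^2$ are independent given $\theta$, with
\[
\mathbb{P}(y=1|\theta)=\mathrm{e}^{-2|v(\theta)|},\qquad z|\theta\sim\mathcal{N}\big(m(\theta),\tfrac12 I_2\big).
\]
Suppose that $y=1$ is observed. Then, for a constant $C$,
\[
L(\theta)=C-2|v(\theta)|,\qquad d(\theta,\hth)=\|m(\theta)-m(\hth)\|^2.
\]
Assumption~\ref{ass:markov} holds because $y$ is a function of $x$. Assumptions~\ref{ass:continuous}--\ref{ass:ident} hold because $m$ is continuous and injective. To check Assumption~\ref{ass:unique}, write $m(\theta)=(u,v)$ and $m(\hth)=(\hat u,\hat v)$, so that
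\[
Q(\theta,\hth)=C-\hat v^2-\big[(u-\hat u)^2+v^2+2(|v|-v\hat v)\big].
\]
Since $|\hat v|\leq1$, the bracket is nonnegative, and it vanishes exactly when $m(\theta)=(\hat u,0)$. This equation has exactly one solution $\theta$. Hence Assumption~\ref{ass:unique} holds, and
\[
F(\hth)=
\begin{cases}
0, & -1<\hth\leq0,\\
3-\hth, & 0<\hth\leq1,\\
2, & 1\leq\hth\leq2,\\
\hth, & 2\leq\hth<3.
\end{cases}
\]
The set of fixed points is $\{0\}\cup[2,3)$, so $\ths=0$ is isolated. It is a strict local maximizer, because $L(\theta)=C-2|\theta|$ on $(-1,1)$. Yet a trajectory starting at any $\hth_0\in(0,1]$ jumps to $3-\hth_0\geq2$ and stays there. In particular, $F$ is discontinuous at $\ths$.

\paragraph{On the whole plane.}
For $\theta=(s,t)\in\mathbb{R}^2$, put $a=1+2\tanh s$ and $w=t\,\mathrm{e}^{s^2}$. The map $(s,t)\mapsto(a,w)$ is a homeomorphism of $\mathbb{R}^2$ onto $(-1,3)\times\mathbb{R}$. Take the prior density $p(s,t)=\mathrm{e}^{-w^2}/\pi$, which integrates to one because $\int\mathrm{e}^{-w^2}\,\mathrm{d}t=\sqrt{\pi}\,\mathrm{e}^{-s^2}$. Let $x=(y,z)$ as before, now with
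\[
\mathbb{P}(y=1|\theta)=\mathrm{e}^{-2|v(a)|},\qquad z|\theta\sim\mathcal{N}\big((m(a),w),\tfrac12 I_3\big).
\]
On observing $y=1$, we obtain, for a constant $C'$,
\[
L(\theta)=C'-2|v(a)|-w^2,\qquad d(\theta,\hth)=\|m(a)-m(\hat a)\|^2+(w-\hat w)^2.
\]
The maximization of $Q$ separates in $a$ and $w$. Its unique solution is $(a,w)=(F(\hat a),\hat w/2)$, where $F$ is the map of the interval example, and the other four assumptions hold as before. The point $\ths$ with $a=w=0$ is a strict local maximizer and an isolated fixed point. A trajectory starting at $(a,w)=(a_0,0)$, with $a_0>0$ arbitrarily small, jumps to $(3-a_0,0)$ and stays there. In the coordinates $(s,t)$, this destination tends to infinity as $a_0\downarrow0$. \hfill$\square$

\end{document}
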